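# Hidden convexity of games played in parallel under η-connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological minimax theorems replace convexity by η-connectedness in one variable and by connected level sets in the other. We ask when these hypotheses survive if several copies of the game are played at once and the payoffs are added. For compact strategy spaces and semicontinuous payoffs, they survive only if the game is concave-convexlike in the sense of Ky Fan. Two copies, with any positive weights, suffice for η-connectedness and for Terkelsen's condition. For the Geraghty–Lin condition we use all numbers of copies, and no fixed number suffices. We also separate uniform from pointwise η-connectedness.

## 1 Introduction and preliminaries

Let $X,Y$ be nonempty topological spaces and $g:X\times Y\to\mathbb R$. We call $g$ *pointwise η-connected* if any $y_0,y_1\in Y$ are joined by a continuous path $\eta(y_0,y_1,\cdot)$ with

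$$g(x,\eta(y_0,y_1,t))\le\max\{g(x,y_0),g(x,y_1)\}\qquad(x\in X,\ t\in[0,1]).\tag{1}$$

It is *uniformly η-connected* if $\eta$ can be chosen continuous on $Y\times Y\times[0,1]$. It is *nearly η-connected* if, for each $\epsilon>0$, there are paths satisfying (1) with $\epsilon$ added on the right. In the other variable we use the conditions of Terkelsen [12] and of Geraghty and Lin [6]:

- **(T)** every finite intersection $\bigcap_i\{x;\ g(x,y_i)\ge\lambda_i\}$ is connected or empty;
- **(GL)** the same holds whenever all the $\lambda_i$ are equal.

The main result of [13] gives $\inf_y\sup_xg=\sup_x\inf_yg$ when $X$ is compact, $g$ is upper semicontinuous in $x$ and satisfies (GL), and $g$ is pointwise η-connected and lower semicontinuous along the paths. See König [9] and Kindler [8] for other general theorems of this kind.

The result in [13] is stated for two functions $f\le g$, with $f(x,y_1)$ on the right of (1) and with $f$ lower semicontinuous along the paths. Taking $t=1$ there gives $g=\max\{f,\inf_yg\}$. Thus $g$ itself satisfies the one-function hypotheses, and we work with one function.

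An older hypothesis is due to Fan [5]. The function $g$ is *convexlike on* $Y$ if for any $y_0,y_1\in Y$ and $t\in[0,1]$ there is $y\in Y$ with

$$g(x,y)\le(1-t)g(x,y_0)+tg(x,y_1)\qquad(x\in X).$$

It is *subconvexlike* if this can be achieved up to any $\epsilon>0$. *Concavelike on* $X$ is defined symmetrically.

Playing two games in parallel gives the payoff

$$(g_1\oplus g_2)\big((x_1,x_2),(y_1,y_2)\big)=g_1(x_1,y_1)+g_2(x_2,y_2).$$

Write $g^{\oplus n}$ for the sum of $n$ copies of $g$. The minimax equality plainly passes from $g$ to $g^{\oplus n}$. **When do its connectedness hypotheses pass as well?**

Our answers are summarized below. In each row, the space named in the conclusion is compact. The payoff is lower semicontinuous in $y$ in the first row, continuous in $y$ in the second, and upper semicontinuous in $x$ in the last two.

| Hypothesis | Conclusion for $g$ |
|---|---|
| $pg\oplus qg$ is nearly η-connected for some $p,q>0$ | convexlike on $Y$ |
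| $\frac1n\sum_{j=1}^ng(x,y_j)$ is uniformly η-connected on $Y^n$ for some $n\ge2$ | convexlike on $Y$ |
| $g^{\oplus n}$ satisfies (GL) for every $n$ | concavelike on $X$ |
| $pg\oplus qg$ satisfies (T) for some $p,q>0$ | concavelike on $X$ |

The second row fails for pointwise η-connectedness, and the third fails if $n$ is bounded. So two distinctions that make no difference to the minimax theorem, uniform against pointwise and (T) against (GL), matter here.

The closest earlier result is that of Debreu and Koopmans [3], simplified in [2] and extended to topological vector spaces in [1]. If a separable sum of nonconstant functions on open convex sets is quasiconvex, then all summands but at most one are convex. Those proofs work along line segments. Here there is no linear structure, and the paths are unknown and may couple the copies. In fact, the direct analogue of their theorem for two different games is false (Example 2.4). To our knowledge, the question above has not been considered before.

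## 2 Convexlikeness under η-connectedness

We begin with a lemma in which the paths may be replaced by arbitrary connected sets. This lets it serve for condition (T) as well.

**Lemma 2.1.** *Let $X,Y$ be nonempty sets, $g:X\times Y\to\mathbb R$, $p,q>0$ and $G=pg\oplus qg$. Assume:*

(i) *$g(\cdot,y)$ is bounded for each $y\in Y$;*

(ii) *for any $w_0,w_1\in Y^2$ and $\epsilon>0$, there are a connected space $T$ and a map $\pi:T\to Y^2$, with $w_0,w_1$ in its range, such that for each $\xi\in X^2$ the function $G(\xi,\pi(\cdot))$ is lower semicontinuous and at most $\max\{G(\xi,w_0),G(\xi,w_1)\}+\epsilon$.*

*Then $g$ is subconvexlike on $Y$.*

**Proof.** Normalize $p+q=1$. For bounded $c:X\to\mathbb R$ put

$$\rho(c)=\inf_{y\in Y}\sup_{x\in X}\big(g(x,y)-c(x)\big).$$

If $\rho$ takes the value $-\infty$, it does so everywhere and the conclusion is immediate. Otherwise $\rho$ is finite, nonincreasing and 1-Lipschitz for the supremum norm, and $\rho(c+s)=\rho(c)-s$ for constants $s$. Since $\rho(g(\cdot,y))\le0$ for all $y$, it suffices to show that $\rho$ is convex.

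Functions with finitely many values are dense. We therefore prove, by induction on $k$, that $\rho$ is convex on every line whose direction takes at most $k$ values. For $k=1$ it is affine on such lines.

Let $v$ take the values $v_1<\dots<v_k$ on the sets $X_1,\dots,X_k$, with $k\ge2$. Suppose that $\varphi(t)=\rho(c_0+tv)$ is not convex. We reach a contradiction in three steps.

(α) *After multiplying $v$ by a positive number, there is $c$ with $\rho(c)=0$ and*

$$p\,\rho(c\pm qv)+q\,\rho(c\mp pv)<0\quad\text{for both choices of sign.}\tag{2}$$

Subtract an affine function from $\varphi$ so that the difference vanishes at the ends of some interval and is positive somewhere inside. Let $t_0$ be its leftmost maximum point on that interval. For small $h>0$,

$$p\,\varphi(t_0\pm qh)+q\,\varphi(t_0\mp ph)<\varphi(t_0),$$

because the affine part cancels and one of the two arguments lies to the left of $t_0$. Take $c=c_0+t_0v+\varphi(t_0)$, and replace $v$ by $hv$.

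Now define

$$u_i(y)=\sup_{x\in X_i}\big(g(x,y)-c(x)\big),\qquad H_{ij}(y,z)=p\,u_i(y)+q\,u_j(z).$$

(β) *There are $\delta>0$ and a point of $Y^2$ at which $H_{12}$, $H_{21}$ and all the $H_{ii}$ are at most $-\delta$.*

By (2), there are $\delta>0$, points $w^\pm=(y^\pm,z^\pm)$ and numbers $a^\pm,b^\pm$ with

$$g(\cdot,y^\pm)\le c\pm qv+a^\pm,\qquad g(\cdot,z^\pm)\le c\mp pv+b^\pm,\qquad pa^\pm+qb^\pm\le-2\delta.$$

Consequently

$$H_{ij}(w^\pm)\le-2\delta\pm pq\,(v_i-v_j).\tag{3}$$

Apply (ii) to $w^+,w^-$ with $\epsilon=\delta$. The value $H_{ij}(w)$ is the supremum of $G((x,x'),w)-pc(x)-qc(x')$ over $X_i\times X_j$. Hence each $H_{ij}\circ\pi$ is lower semicontinuous, and $H_{ii}\circ\pi\le-\delta$ on $T$.

Since $H_{12}+H_{21}=H_{11}+H_{22}$, the closed sets

$$\{t;\ H_{12}(\pi(t))\le-\delta\},\qquad\{t;\ H_{21}(\pi(t))\le-\delta\}$$

cover $T$. By (3), the first contains a preimage of $w^+$ and the second a preimage of $w^-$. As $T$ is connected, they meet. This proves (β).

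(γ) *The point $(y,z)$ found in (β) contradicts the induction hypothesis.*

Partition $X$ into the $k-1$ blocks $X_1\cup X_2,X_3,\dots,X_k$. Let $d$ and $d'$ be constant on each block, equal there to the supremum of $g(\cdot,y)-c$ and of $g(\cdot,z)-c$ respectively. Then $\rho(c+d)\le0$ and $\rho(c+d')\le0$, while (β) says that $pd+qd'\le-\delta$. Since $d-d'$ takes at most $k-1$ values,

$$\delta=\rho(c-\delta)\le\rho(c+pd+qd')\le p\,\rho(c+d)+q\,\rho(c+d')\le0,$$

a contradiction. □

**Remark 2.2.** If $Y$ is compact and each $g(x,\cdot)$ is lower semicontinuous, then (i) can be dropped and $g$ is convexlike. To see this, apply the lemma to finite subsets of $X$ and use the finite intersection property. The device of covering a connected set by two closed sets is classical in minimax theory; see [6, 12, 13].

The lemma leads to a characterization.

**Theorem 2.3.** *Let $X$ be a nonempty set, $Y$ a nonempty topological space, and $p,q>0$. Let $g:X\times Y\to\mathbb R$ be bounded and lower semicontinuous in $y$. The following are equivalent:*

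(a) *$pg\oplus qg$ is nearly η-connected;*

(b) *$g$ is nearly η-connected and subconvexlike on $Y$;*

(c) *$p_1g\oplus\dots\oplus p_ng$ is nearly η-connected for all $n$ and all $p_j>0$.*

*If $Y$ is compact, "subconvexlike" may be replaced by "convexlike".*

**Proof.** Assume (a). Lemma 2.1 shows that $g$ is subconvexlike. Fix $x_*\in X$ and $\epsilon>0$, and choose $y_*$ with $g(x_*,y_*)\le\inf_yg(x_*,y)+\epsilon$. Join $(y_0,y_*)$ to $(y_1,y_*)$ by a path $(y_t,z_t)$ with error $\epsilon$. Evaluating at $(x,x_*)$ gives

$$p\,g(x,y_t)\le p\max\{g(x,y_0),g(x,y_1)\}+(1+q)\epsilon.$$

Thus (b) holds.

Assume (b). Given $a,b\in Y$, put $c_t=(1-t)g(\cdot,a)+tg(\cdot,b)$. Choose $y_0=a,y_1,\dots,y_N=b$ with $g(\cdot,y_k)\le c_{k/N}+1/N$. On $[k/N,(k+1)/N]$, join $y_k$ to $y_{k+1}$ with error $1/N$. The resulting path $\pi$ satisfies

$$g(\cdot,\pi(t))\le c_t+(2+2\|g\|_\infty)/N.$$

Use such a path in each coordinate and add the inequalities with weights $p_j$. For large $N$ this gives (c).

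Clearly (c) implies (a). The last assertion follows from the finite intersection property. □

It is essential that the summands are multiples of the same game.

**Example 2.4.** Let $X=\{0,1\}$, $Y=[0,1]$, and for $i=1,2$ let

$$g_i(0,y)=-y,\qquad g_i(1,y)=\varphi_i(y),\qquad\text{where }\varphi_i(y)=2iy+\arctan y.$$

Neither $g_i$ is convexlike, since $y\ge\frac12$ implies $\varphi_i(y)>\frac12(\varphi_i(0)+\varphi_i(1))$. Nevertheless $g_1\oplus g_2$ is pointwise η-connected.

Up to sign, its four payoff functions are among the following functions of $(y,z)\in\mathbb R^2$:

$$K_1=y+z,\quad K_2=\varphi_1(y)+\varphi_2(z),\quad K_3=z,\quad K_4=\varphi_2(z)-y,\quad K_5=z-\varphi_1(y).$$

Each increases strictly in $z$. Their level curves are graphs over the $y$-axis with slopes in $\{-1\}$, $[-\frac34,-\frac25]$, $\{0\}$, $[\frac15,\frac14]$ and $[2,3]$, respectively. So, as we move to the right along a level curve of $K_k$, the function $K_j$ increases if $j<k$ and decreases if $j>k$.

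Let $a,b\in Y^2$ with $a_1\le b_1$. The five level curves through $a$ meet the vertical line through $b$ at heights $z_1\le\dots\le z_5$.

- If $b_2\ge z_5$, follow the fifth curve and then go up.
- If $b_2\le z_1$, follow the first curve and then go down.
- If $z_k\le b_2\le z_{k+1}$, follow the $k$th curve and then a level curve of $K_{k+1}$. By the intermediate value theorem, some switching point leads to $b$.

In each case $y$ and all the $K_j$ are monotone along the path. Hence the path stays in $Y^2$ and satisfies (1).

Next, let only the second player be copied. Put

$$\bar g_n\big(x,(y_1,\dots,y_n)\big)=\frac1n\sum_{j=1}^ng(x,y_j),$$

the payoff of a fair lottery over $n$ strategies. The functions $H_{12},H_{21}$ are no longer available, but continuity of $\eta$ in the endpoints can take their place. We use Dold's theorem [4] in this form: *a contractible space with an action of a nontrivial finite group has no continuous equivariant map to a finite-dimensional sphere on which the group acts freely.*

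**Theorem 2.5.** *Let $X$ be a nonempty set, $Y$ a nonempty compact space, and $g:X\times Y\to\mathbb R$. Assume:*

(i) *$g(x,\cdot)$ is continuous for each $x\in X$;*

(ii) *$\bar g_n$ is uniformly η-connected on $Y^n$ for some $n\ge2$.*

*Then $g$ is convexlike on $Y$.*

**Proof.** By compactness we may assume that $X$ is finite. Let $E_k$ be the closed set of $c\in\mathbb R^X$ such that $\bar g_k(\cdot,w)\le c$ for some $w\in Y^k$. We must show that $E_1$ is convex. For $c\in E_n$, the set

$$W(c)=\{w\in Y^n;\ \bar g_n(\cdot,w)\le c\}$$

is contractible, since $\eta$ contracts it within itself to any of its points.

(α) *$E_n$ is convex.* Write $n=rm$ with $r$ prime. Split $w\in Y^n$ into $r$ blocks of length $m$, with average payoff vectors $Q_1(w),\dots,Q_r(w)$. The group $\mathbb Z_r$ acts on $W(c)$ by shifting the blocks.

Suppose the $Q_i(w)$ are never all equal on $W(c)$. Normalizing $(Q_i(w)-\bar g_n(\cdot,w))_i$ gives an equivariant map to the unit sphere of $\{(z_i)\in(\mathbb R^X)^r;\ \sum z_i=0\}$. The action on this sphere is free because $r$ is prime, contradicting Dold's theorem.

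So the $Q_i$ coincide somewhere on $W(c)$, and $c\in E_m$. Thus $E_n=E_m$, and this closed set contains the average of any $r$ of its points. It is therefore convex.

(β) *$E_n=E_1$.* Fix $c\in E_n$ and $\epsilon>0$. Let $\Delta$ be the simplex of probability vectors on $X$, and put $\sigma(\nu)=\min_y\nu\cdot g(\cdot,y)$. By (α) and a partition of unity, there is a continuous $z:\Delta\to E_n$ with $\nu\cdot z(\nu)\le\sigma(\nu)+\epsilon$.

Triangulate $\Delta$ so that each coordinate of $z$ varies by at most $\epsilon$ on each simplex. For a simplex $\tau$, let $c_\tau$ be the coordinatewise maximum of $z$ over its vertices. Since the sets $W(c_\tau)$ are contractible and increase with $\tau$, extension over successive skeleta, as in [7], gives a continuous $s:\Delta\to Y^n$ with $s(\tau)\subset W(c_\tau)$. Then

$$\nu\cdot\bar g_n(\cdot,s(\nu))\le\sigma(\nu)+2\epsilon.$$

Each of the $n$ terms in this average is at least $\sigma(\nu)$, and $\sigma(\nu)\le\nu\cdot c$. Hence $\psi(\nu)=g(\cdot,s_1(\nu))-c$ satisfies $\nu\cdot\psi(\nu)\le2n\epsilon$.

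By Brouwer's theorem, some $\nu$ is the nearest point of $\Delta$ to $\nu+\psi(\nu)$. For this $\nu$, every coordinate of $\psi(\nu)$ is at most $\nu\cdot\psi(\nu)$. Thus $c+2n\epsilon\in E_1$. Letting $\epsilon\to0$ gives $c\in E_1$. □

**Example 2.6.** "Uniformly" cannot be replaced by "pointwise" in Theorem 2.5, even if $g$ itself is uniformly η-connected. Let $X=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb R^3$, and put

$$Y=\{y\in[-1,1]^X;\ y\ge\langle\cdot,s\rangle\text{ for some }s\in S^2\},\qquad g(x,y)=y(x).$$

The broken line from $y_0$ through $\max\{y_0,y_1\}$ to $y_1$ makes $g$ uniformly η-connected. The average of $\langle\cdot,s\rangle$ and $\langle\cdot,-s\rangle$ is zero, but no $y\in Y$ satisfies $y\le0$. So $g$ is not convexlike.

We show that $\bar g_2$ is pointwise η-connected. Each $y$ can be lowered along a segment in $Y$ to some $\langle\cdot,s\rangle$. It therefore suffices to join two pairs of unit vectors, with midpoints $z_0,z_1$, while keeping the midpoint in $[z_0,z_1]$.

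The pairs with midpoint $z$ are $(z+v,z-v)$, where $v\perp z$ and $|v|^2=1-|z|^2$. They form a path-connected set. Choose a unit vector $e$ orthogonal to $z_0$ and $z_1$. Then $v=\sqrt{1-|z|^2}\,e$ gives a path of pairs over the whole segment, as required.

## 3 Concavelikeness under connected level sets

Throughout this section, $X$ is a nonempty compact space, $Y$ is any nonempty set, and $g(\cdot,y)$ is upper semicontinuous for each $y$. For nonempty finite $F\subset Y$, let

$$D_F=\{z\in\mathbb R^F;\ z\le g(x,\cdot)\text{ on }F\text{ for some }x\in X\}.$$

By compactness, $D_F$ is closed, and $g$ is concavelike if and only if every $D_F$ is convex.

Condition (GL) allows only one level at a time, so we cannot subtract an arbitrary function $c$ as in Lemma 2.1. Instead, further copies of the game will supply that function. We need two lemmas.

**Lemma 3.1.** *Suppose $g\oplus g$ satisfies* (GL)*. If $a,b\in X$ and $g(a,y)+g(b,y)\ge2\lambda$ for all $y\in Y$, then some $x_0\in X$ satisfies $g(x_0,y)\ge\lambda$ for all $y\in Y$.*

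**Proof.** We may assume that $Y$ is finite. For a symmetric set $S\subset Y^2$ containing the diagonal, put

$$W_S=\{(x,x');\ g(x,y)+g(x',y')\ge2\lambda\text{ for all }(y,y')\in S\}.$$

When $S$ is the diagonal, $W_S$ contains $(a,b)$.

Suppose $W_S\ne\emptyset$ and $(y,y')\notin S$. Consider the two closed subsets of $W_S$ on which, respectively,

$$g(x,y)+g(x',y')\ge2\lambda,\qquad g(x,y')+g(x',y)\ge2\lambda.$$

They cover $W_S$, because the two left sides add up to at least $4\lambda$. Interchanging $x$ and $x'$ exchanges them, so both are nonempty. By (GL) they meet. Thus $(y,y')$ and $(y',y)$ can be added to $S$ with $W_S$ remaining nonempty.

Eventually $S=Y^2$. Then $\min_yg(x,y)+\min_yg(x',y)\ge2\lambda$ for some $x,x'$, and one of them serves as $x_0$. □

**Lemma 3.2.** *Suppose every $g^{\oplus n}$ satisfies* (GL)*. Let $D=D_F$, let $C$ be its closed convex hull, and let $\emptyset\ne S\subset F^m$. If the system*

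$$z_1(s_1)+\dots+z_m(s_m)\ge\lambda\qquad(s\in S)$$

*has a solution in $C^m$, it has one in $D^m$.*

**Proof.** On $(X^m)^k\times S$ put $h_k((\xi_1,\dots,\xi_k),s)=\sum_ig^{\oplus m}(\xi_i,s)$. The function $h_k\oplus h_k$ is obtained from $g^{\oplus2km}$ by restricting the second variable, so it satisfies (GL).

Let $\epsilon>0$. Approximate the given solution by a convex combination of points of $D^m$ with dyadic weights. This gives a power of two $k$ and a point $\xi$ with $h_k(\xi,\cdot)\ge k(\lambda-\epsilon)$ on $S$. Lemma 3.1 lets us halve $k$ repeatedly, down to $k=1$. Now let $\epsilon\to0$ and use the compactness of $X^m$. □

**Theorem 3.3.** *Let $X$ be a nonempty compact space, $Y$ a nonempty set, and $g:X\times Y\to\mathbb R$. Assume:*

(i) *$g(\cdot,y)$ is upper semicontinuous for each $y\in Y$;*

(ii) *$g^{\oplus n}$ satisfies* (GL) *for every $n$.*

*Then $g$ is concavelike on $X$.*

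**Proof.** Fix $F$, and let $D,C$ be as in Lemma 3.2. After subtracting a constant from $g$, all vectors in $C$ are nonpositive. We prove $C=D$ through three claims.

(α) *Let $\nu_{ij}\in\mathbb R^F$, for $i$ in a nonempty finite set and $0\le j\le m$, have positive rational coordinates. Suppose $N_j=\sum_y\nu_{ij}(y)$ does not depend on $i$. Then*

$$L(z_0,\dots,z_m)=\min_i\sum_j\nu_{ij}\cdot z_j$$

*attains its maximum over $C^{m+1}$ at a point of $D^{m+1}$.*

The maximum $\lambda$ exists, since the upper level sets of $L$ in $C^{m+1}$ are compact. Clearing denominators, assume that the coordinates of the $\nu_{ij}$ are integers. A *word of type* $i$ is an array $s=(s_{jk})$, with $0\le j\le m$ and $1\le k\le N_j$, in whose $j$th row each $y\in F$ occurs $\nu_{ij}(y)$ times. Consider the system

$$\sum_{j,k}z_{jk}(s_{jk})\ge\lambda\quad\text{for all words of all types.}\tag{4}$$

It is solved in $C$ by $z_{jk}=z_j$, where $(z_j)$ maximizes $L$. By Lemma 3.2, it has a solution with all $z_{jk}\in D$. Let $\bar z_j\in C$ be the average of the $z_{jk}$ over $k$.

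The average of the left side of (4) over the words of type $i$ is $\sum_j\nu_{ij}\cdot\bar z_j$. Hence $L(\bar z)\ge\lambda$, and so $L(\bar z)=\lambda$. For a type $i$ attaining this minimum, equality must hold in (4) for every word.

Given $j$, $k\ne k'$ and $y\ne y'$, some word of that type has $s_{jk}=y$ and $s_{jk'}=y'$. Exchanging these two letters gives

$$z_{jk}(y)-z_{jk'}(y)=z_{jk}(y')-z_{jk'}(y').$$

Thus the vectors in row $j$ differ by constants. The largest of them dominates $\bar z_j$, so $\bar z_j\in D$.

(β) *If $e_1,\dots,e_m$ are exposed points of $C$, not necessarily distinct, then $c=\frac1m\sum e_j\in D$.*

Choose $\omega_j$ so that $e_j$ is the unique maximizer of $\omega_j\cdot z$ on $C$. Since $C$ is stable under lowering coordinates, all coordinates of $\omega_j$ are positive. Scale them to be at least $2$.

For an integer $N\ge2$, let $\omega_j^N$ be $N\omega_j$ with its coordinates rounded up. Let $\nu_y$ be the $y$th unit vector with $1/N$ added to each coordinate. Put

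$$L_N(z)=\min_{y\in F}\ \nu_y\cdot\Big(z_0-\frac1m\sum_{j=1}^mz_j\Big)+\sum_{j=1}^m\omega_j^N\cdot z_j.$$

For $j\ge1$, the coefficient of $z_j$ is $\omega_j^N-\nu_y/m\ge(N-1)\omega_j$. All coefficients are therefore positive and rational, and their coordinate sums do not depend on $y$. By (α), there is $z^N\in D^{m+1}$ with

$$L_N(z^N)\ge L_N(c,e_1,\dots,e_m)=\sum_{j\ge1}\omega_j^N\cdot e_j.\tag{5}$$

The vectors of $C$ are nonpositive and $\omega_j^N\le(N+1)\omega_j$, so (5) implies

$$(N-1)\sum_{j\ge1}\omega_j\cdot z_j^N\ge(N+1)\sum_{j\ge1}\omega_j\cdot e_j.$$

Since $\omega_j\cdot z_j^N\le\omega_j\cdot e_j$, it follows that $\omega_j\cdot z_j^N\to\omega_j\cdot e_j$ for each $j\ge1$. The sequence $z_j^N$ is then bounded, and its only possible limit point is $e_j$. Hence $z_j^N\to e_j$.

Using (5) again, for each $y\in F$ we have

$$\begin{aligned}z_0^N(y)\ge\nu_y\cdot z_0^N&\ge\frac1m\sum_{j\ge1}\nu_y\cdot z_j^N+\sum_{j\ge1}\omega_j^N\cdot(e_j-z_j^N)\\&\ge\frac1m\sum_{j\ge1}\nu_y\cdot z_j^N-\sum_{j\ge1}\|e_j-z_j^N\|_1.\end{aligned}$$

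The last step uses $\omega_j\cdot(e_j-z_j^N)\ge0$ and $\|\omega_j^N-N\omega_j\|_\infty\le1$. The final expression tends to $c(y)$. Since $D$ is closed and stable under lowering coordinates, $c\in D$.

(γ) *$C=D$.* In a closed convex subset of $\mathbb R^F$ containing no line, every point is a convex combination of extreme points plus a recession vector [11, Theorem 18.5]. Every extreme point is a limit of exposed points, by Straszewicz's theorem [11, Theorem 18.6].

By (β) and closedness, $D$ contains all convex combinations of extreme points of $C$. The recession vectors of $C$ are nonpositive, so $C\subset D$. □

This gives a counterpart of the Farkas-type alternative in [13], with linear multipliers and no structure on $Y$.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, let $\lambda\in\mathbb R$. Either some $x_0$ satisfies $g(x_0,\cdot)\ge\lambda$ on $Y$, or some finite convex combination satisfies $\sum_it_ig(\cdot,y_i)<\lambda$ on $X$.*

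**Proof.** If the first alternative fails, compactness gives $F$ such that $(\lambda,\dots,\lambda)\notin D_F$. Separate this vector strictly from the closed convex set $D_F$. The separating functional is nonnegative, since $D_F$ is stable under lowering coordinates. Normalize it. □

**Example 3.5.** No fixed number of copies suffices in Theorem 3.3. Fix $n$, and let $X=[0,1]$ and $Y=\{0,1\}$. For $k\le n$ and $\emptyset\ne S\subset Y^k$, the function

$$\Phi_S(\xi)=\min_{s\in S}\big(-|\xi-s|^2\big)$$

is strictly concave on $X^k$. Let $\xi_S$ be its maximizer. Choose a nondegenerate closed interval $J\subset(0,1)$ containing no coordinate of any of the finitely many $\xi_S$. There is $\kappa>0$ such that $\Phi_S(\xi_S)-\Phi_S(\xi)\ge\kappa$ whenever $\xi$ has a coordinate in $J$.

Choose a smooth $\psi$ supported in $J$, with $|\psi'(x)|<\min\{\kappa/n,\,2x,\,2-2x\}$ on $J$ and $\psi''>2$ on some interval $[a,b]$, $a<b$. Put

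$$g(x,y)=-(x-y)^2+\psi(x).$$

The sets in (GL) for $g^{\oplus k}$ are the upper level sets of $\Phi_S(\xi)+\sum_j\psi(\xi_j)$. Consider the derivative of this function at $\xi$ in the direction $\xi_S-\xi$. The first term contributes at least $\Phi_S(\xi_S)-\Phi_S(\xi)$. The second contributes at least $-\kappa$, and contributes zero unless $\xi$ has a coordinate in $J$. So the derivative is nonnegative, and the nonempty level sets are star-shaped about $\xi_S$. Thus (GL) holds for all $k\le n$.

However, $g(\cdot,0)$ is strictly decreasing, $g(\cdot,1)$ is strictly increasing, and both are strictly convex on $[a,b]$. A point whose payoffs dominate the average of those at $a$ and $b$ would have to lie on both sides of $(a+b)/2$. So $g$ is not concavelike.

Here $Y$ has two points. We do not decide whether finitely many copies suffice when η-connectedness is assumed as well.

Under Terkelsen's condition, two copies are enough, and the converse holds.

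**Theorem 3.6.** *Let $X$ be a nonempty compact space, $Y$ a nonempty set, and $p,q>0$. Let $g:X\times Y\to\mathbb R$ be upper semicontinuous in $x$. The following are equivalent:*

(a) *$pg\oplus qg$ satisfies* (T)*;*

(b) *$g$ satisfies* (T) *and is concavelike on $X$;*

(c) *$p_1g\oplus\dots\oplus p_ng$ satisfies* (T) *for all $n$ and all $p_j>0$.*

**Proof.** Assume (a), and put $G=pg\oplus qg$. For finite $F\subset Y$ and $\xi_0,\xi_1\in X^2$, the set

$$T=\{\xi;\ G(\xi,s)\ge\min\{G(\xi_0,s),G(\xi_1,s)\}\text{ for all }s\in F^2\}$$

is connected and contains $\xi_0,\xi_1$. Apply Lemma 2.1 to $-g$ on $X\times F$, with the variables interchanged and $\pi$ the inclusion of $T$. By compactness, $g$ is concavelike.

Next fix $y_*\in Y$, and put $M=\max_xg(x,y_*)$. The set $\bigcap_i\{x;\ g(x,y_i)\ge\lambda_i\}$ is the first projection of $\bigcap_i\{\xi;\ G(\xi,(y_i,y_*))\ge p\lambda_i+qM\}$. Hence $g$ satisfies (T).

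Assume (b). Let $W\subset X^n$ be defined by finitely many inequalities $\sum_jp_jg(x_j,y_{ij})\ge\lambda_i$, and let $F$ consist of the $y_{ij}$. The set

$$Q=\Big\{z\in D_F^n;\ \sum_jp_jz_j(y_{ij})\ge\lambda_i\text{ for all }i\Big\}$$

is convex. For $z\in Q$, the set $T(z)=\prod_j\{x;\ g(x,\cdot)\ge z_j\text{ on }F\}$ is nonempty and connected, and these sets have union $W$.

Suppose $W$ is the disjoint union of nonempty closed sets $A_0,A_1$. The sets $\{z\in Q;\ T(z)\cap A_k\ne\emptyset\}$, for $k=0,1$, are nonempty and cover $Q$. They are closed because $X^n$ is compact, and disjoint because each $T(z)$ is connected. This contradicts the connectedness of $Q$, so (c) holds.

Finally, (c) implies (a). □

Remark 2.2 and Theorem 3.3 together answer the question of Section 1.

**Corollary 3.7.** *Let $X,Y$ be nonempty compact spaces, and let $g$ be upper semicontinuous in $x$ and lower semicontinuous in $y$. If $g\oplus g$ is pointwise η-connected and every $g^{\oplus n}$ satisfies* (GL)*, then $g$ is concavelike on $X$ and convexlike on $Y$.*

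Topological and convexlike hypotheses are usually treated as different branches of minimax theory [10]. In this compact semicontinuous setting, a game that keeps the hypotheses of [13] under all parallel repetitions already satisfies Fan's convexity conditions.
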